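# A Short Proof of the Average-Case Error Bounds for Kernel-Based Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Lam, and Scarlett bounded the average-case error of a two-batch Bayesian quadrature method in terms of the $L^2$ error of its first batch. They deduced that maximum-variance sampling gives the optimal error $\Theta(T^{-\nu/d-1}+\sigma T^{-1/2})$ for the Matérn-$\nu$ kernel. We give a short, self-contained proof of the reduction, the Matérn upper bound, and the matching lower bound, for every $\nu>0$. The existing upper bound relies on the theories of greedy approximation and scattered data approximation. We replace these by a pigeonhole argument and an average over translates of a bump function. Beyond the Fourier description of the Matérn norm, no result from either theory is used.

## 1 Introduction

Bayesian quadrature (BQ) [15] uses a Gaussian process (GP) model to estimate
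$$I=\int_D f(x)p(x)\,dx,\qquad D=[0,1]^d,$$
where the density $p$ is given and $f$ can only be queried. Suppose that $f$ lies in a ball of the Matérn-$\nu$ reproducing kernel Hilbert space (RKHS), and that $T$ queries with noise variance $\sigma^2$ are available. Cai, Lam, and Scarlett [5] showed that a natural method is order-optimal. It spends half of the queries at points of maximum posterior variance, integrates the posterior mean, and corrects the result by Monte Carlo with the other half.

Their analysis has two parts. A general theorem reduces the integration error to the $L^2$ error of the first batch, and that $L^2$ error is then bounded by citing earlier work. Almost all of the difficulty lies in the cited results. We show that it can be handled directly.

### 1.1 Overview of Contributions

We prove Theorem 1, Theorem 2, and Corollary 1 of [5], keeping their numbering.

**Matérn Upper Bound.** The main simplification is in Corollary 1, which we prove for the same algorithm, including the variant that maximizes the variance only approximately. Write $\bar\sigma_n$ for the largest posterior standard deviation after $n$ queries, and $\lambda^2$ for the GP noise parameter. There are two steps:

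- Some small cube contains several query points, and the function values there nearly satisfy a linear relation. This forces $\bar\sigma_n=O(n^{-\nu/d}+\lambda)$.
- The quantity $\bar\sigma_n$ is the best constant in a pointwise inequality. Applying that inequality to a function times a moving bump, and integrating, gives an $L^2$ inequality with constant $O(\bar\sigma_n^{\,1+d/(2\nu)})$.

We never need to show that the query points cover the domain or are well separated. Integer and fractional smoothness are treated by the same argument.

**Reduction and Lower Bounds.** Theorem 2, which [5] calls its main theorem, is the usual variance calculation for a control variate. We give it in a few lines, with the constant $2$ improved to $\sqrt2$. For Theorem 1 we use the classical arguments, with a norm estimate that removes the assumption $\nu+d/2\ge1$. We claim no new idea in these two proofs.

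**Scope.** Two statements in [5] need a small correction. The parameter $\lambda=\Theta(T^{-\nu/d})$ must enter the posterior as $\lambda^2$ (see Section 2), and the noise term of the lower bound must be capped at a constant (see Section 3). We show that both corrections are necessary. We do not reprove the further applications in [5] to misspecified smoothness and to upper bounds for the squared exponential kernel.

### 1.2 Related Work

Table 1 compares the ingredients of the proofs.

| Step | Existing route | This paper |
|---|---|---|
| Decay of the posterior variance | Comparison of greedy errors with Kolmogorov widths, and kernel approximation rates [7, 18, 19] | Pigeonhole principle (Lemma 2) |
| Geometry of the query points | Quasi-uniformity of greedy points [22] | Not needed |
| $L^2$ error of the posterior mean | Sampling inequalities [1, 13, 21], through [23] | Averaging a bump (Lemma 3) |
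| Norm of the hard instances | Integer case, then interpolation [5] | One Fourier inequality |

*Table 1: Ingredients of the optimal Matérn bound.*

**Randomized Integration.** Combining approximation with Monte Carlo is classical, as is the lower bound by bumps with random signs [3, 14]. Plaskota [16] obtained the noisy rate, and Blanchet et al. [4] study related control variates. If the design and estimator can be chosen freely, piecewise polynomial approximation on a grid gives a short route to the rate. That route does not cover maximum-variance sampling or the GP posterior mean.

**Maximum-Variance Sampling.** This rule is also known as the $P$-greedy algorithm and as completely pivoted Cholesky. The rate in Lemma 2 is essentially known: see Santin and Haasdonk [18] without regularization, and Santin, Wittwar, and Haasdonk [19] with it. Other analyses use information gain [10] or entropy numbers (see [12] and its references).

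The argument closest to ours is that of Jeong, Townsend, and Wang [11]. They find *two* nearby pivots by a packing argument and obtain variance bounds of order up to $n^{-2/d}$. We use a larger cluster to reach $n^{-2\nu/d}$ for every $\nu$. The geometric weights that select a point of the cluster are related to the familiar exponential bounds for pivoted Cholesky factors [9].

**Sampling Inequalities.** Lemma 3 is an inequality of the type in [1, 13, 21], with the posterior variance in place of the fill distance. The usual proofs rely on local polynomial reproduction and Bramble–Hilbert estimates. Ours combines two other standard devices: Plancherel's identity for the windowed Fourier transform [8], and one-sided mollifiers with vanishing moments, as in extension theorems [17]. We have not seen the proofs of Lemmas 2 and 3 elsewhere.

## 2 Problem Setup

Let $\mathcal H_k(B)$ be the ball of radius $B>0$ in the RKHS of a kernel $k$ on $D$. Let $\mathcal P$ be the set of probability densities on $D$ bounded by $p_{\max}\ge 1$. In round $t=1,\dots,T$, an algorithm chooses $x_t\in D$ and receives $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent. It then outputs $\hat I$. Its average-case error is
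$$\mathcal E^k(T,\sigma)=\sup_{p\in\mathcal P,\ f\in\mathcal H_k(B)}\mathbb E\,|I-\hat I|,$$
where the expectation covers both the noise and the algorithm's randomness. We write $\mathcal E^{\rm M}$ for the Matérn kernel with smoothness $\nu>0$, length-scale $l$, and $k(x,x)=1$, and we set
$$s=\nu+d/2,\qquad r=\lceil s\rceil .$$
The Matérn RKHS $\mathcal H$ is a Sobolev space of order $s$, as recalled in Appendix A.

For a parameter $\lambda>0$, the GP posterior mean and variance are
$$\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\lambda^2\mathbf I)^{-1}\mathbf y_t,\qquad \sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\lambda^2\mathbf I)^{-1}\mathbf k_t(x),\tag{1}$$
where $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$, $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$, and $\mathbf y_t=[y_i]_{i\le t}$. We put $\bar\sigma_t=\max_{x\in D}\sigma_t(x)$.

The formulas displayed in [5] have $\lambda\mathbf I$ in place of $\lambda^2\mathbf I$, but the estimate that [5] imports from [23] corresponds to (1). Appendix C shows that Corollary 1 is false under the other convention.

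We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on fixed parameters such as $k,d,B,p_{\max}$, but never on $T,\sigma,f$, or $p$. In particular, $\sigma$ may depend on $T$.

## 3 Lower Bounds

**Theorem 1** *(Lower Bounds with Noise).* *Every algorithm, including adaptive and randomized ones, satisfies the following, already for $p\equiv1$.*

1. *For the Matérn kernel with any $\nu>0$,*
$$\mathcal E^{\rm M}(T,\sigma)\gtrsim T^{-\nu/d-1}+\min\{1,\sigma T^{-1/2}\}.$$
2. *If $\kappa=\sup_xk(x,x)<\infty$ and $J=\int_Dk(x,x^\natural)\,dx\ne0$ for some $x^\natural\in D$, then*
$$\mathcal E^k(T,\sigma)\gtrsim\min\{1,\sigma T^{-1/2}\}.$$

For $\sigma=O(\sqrt T)$, these are the bounds stated in [5]. For larger $\sigma$ the minimum is needed, because the output $\hat I=0$ has error at most $B\sqrt\kappa$.

### 3.1 Proof of Theorem 1

**The noise term.** We use Le Cam's two-point method. Assume $\sigma>0$, and let
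$$f_\pm=\pm a\,k(\cdot,x^\natural),\qquad a=\min\Big\{\frac{B}{\sqrt\kappa},\frac{\sigma}{2\kappa\sqrt T}\Big\}.$$
Both functions lie in $\mathcal H_k(B)$, and $|f_+-f_-|\le2a\kappa$. By the chain rule, the KL divergence between the two laws of the algorithm's history is at most $T(2a\kappa)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|\hat I-aJ|+|\hat I+aJ|\ge2a|J|$, the two expected errors sum to at least $a|J|$. This proves part 2. It also gives the second term in part 1, as the Matérn kernel is positive.

**The smoothness term.** We follow Bakhvalov [3]. Fix $\psi\in C_c^\infty((0,1)^d)$ with integral one. Let $N=\lceil(2T)^{1/d}\rceil$, and for signs $\theta_j\in\{\pm1\}$ put
$$F_\theta(x)=\sum_{j\in\{0,\dots,N-1\}^d}\theta_j\,\psi(Nx-j).$$
Since $(1+|\xi|)^s\lesssim N^s(1+|\xi/N|^2)^r$, the Fourier description (2) of the norm gives
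$$\|F_\theta\|_{\mathcal H}\lesssim N^s\|(1-N^{-2}\Delta)^rF_\theta\|_{L^2}=N^s\|(1-\Delta)^r\psi\|_{L^2}.$$
Here $\Delta$ is the Laplacian, and the equality holds because the bumps lie in disjoint cells. Thus $f_\theta=cN^{-s}F_\theta$ lies in $\mathcal H_k(B)$ for a constant $c>0$. Its integral is $cN^{-s-d}\sum_j\theta_j$.

Draw the signs independently and uniformly. Condition on the algorithm's random seed, the noise, and the sequence of visited cells with their signs. This determines $\hat I$, while the signs of the $q\ge N^d/2$ unvisited cells remain independent and uniform. By symmetry and Hölder's inequality, their sum $Z$ satisfies
$$\mathbb E|Z-w|\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{q/3}\qquad\text{for every }w\in\mathbb R.$$
The error averaged over $\theta$ is therefore $\gtrsim N^{-s-d/2}\asymp T^{-\nu/d-1}$. The larger of the two lower bounds is at least half of their sum, which proves part 1. ∎

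## 4 Upper Bounds

Let $T=2n$. The two algorithms of [5] are as follows.

> **Algorithm 1 (Two-batch quadrature).**
> 1. Use $n$ queries, by any method, to form an estimate $\hat f$ of $f$.
> 2. Query independent points $x_{n+1},\dots,x_{2n}$ drawn from $p$.
> 3. Output $\hat I=\int_D\hat fp+\frac1n\sum_{t=n+1}^{2n}\big(y_t-\hat f(x_t)\big)$.

> **Algorithm 2 (Maximum-variance sampling, with fixed tolerance $\gamma\in(0,1]$).**
> 1. For $t=1,\dots,n$, query a point $x_t\in D$ with $\sigma_{t-1}(x_t)\ge\gamma\bar\sigma_{t-1}$.
> 2. Output $\hat f=\mu_n$.

Exact maximization is the case $\gamma=1$.

**Theorem 2** *(From Approximation to Quadrature).* *For any kernel, any $f$ in its RKHS, any $p\in\mathcal P$, and any first batch (possibly adaptive or randomized), Algorithm 1 satisfies*
$$\mathbb E|I-\hat I|\le\sqrt{2/T}\,\Big(\sqrt{p_{\max}}\;\mathbb E\|f-\hat f\|_{L^2(D)}+\sigma\Big).$$

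**Corollary 1** *(Optimal Matérn Rate).* *For the Matérn kernel with any $\nu>0$, run Algorithm 1 with Algorithm 2 as its first step and $\lambda=\Theta(T^{-\nu/d})$. Then, for all $\sigma\ge0$,*
$$\mathcal E^{\rm M}(T,\sigma)\lesssim T^{-\nu/d-1}+\sigma T^{-1/2}.$$

Both results are proved in Appendix B. The proof of the corollary works with the norm whose reproducing kernel is the posterior covariance. Lemma 1 bounds $f-\mu_n$ in this norm, and Lemmas 2 and 3 compare it with the $L^2$ norm.

## 5 Conclusion

The optimal Matérn rate for two-batch BQ follows from two elementary facts. Greedy points can cluster only when the posterior variance is small, and a uniformly small posterior variance implies a stronger bound in $L^2$. It would be interesting to treat a smoothness parameter that changes between rounds in the same way.

## Appendix A: The Matérn Norm

Let $\mathcal F$ be the unitary Fourier transform on $\mathbb R^d$. The Matérn spectral density is proportional to $(2\nu/l^2+|\xi|^2)^{-s}$. Hence [20, Ch. 10] its RKHS $\mathcal H$ on $\mathbb R^d$ consists of the continuous real functions $g\in L^2(\mathbb R^d)$ for which the following integral is finite, and
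$$\|g\|_{\mathcal H}^2\asymp\int_{\mathbb R^d}(1+|\xi|)^{2s}\,|\mathcal Fg(\xi)|^2\,d\xi.\tag{2}$$
The RKHS on $D$ consists of the restrictions of these functions, and the norm of a restriction is the minimum norm of an extension [2]. We may therefore regard $f$ as an element of $\mathcal H$ with $\|f\|_{\mathcal H}\le B$.

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Theorem 2 (From Approximation to Quadrature)

Condition on the first batch, so that $g=f-\hat f$ is fixed. Then $\hat I-I$ is the average of $n$ independent centered variables $g(x_t)-\int_Dgp+\epsilon_t$. Each has variance at most $p_{\max}\|g\|_{L^2(D)}^2+\sigma^2$. The conditional expectation of $|\hat I-I|$ is therefore at most
$$n^{-1/2}\big(\sqrt{p_{\max}}\,\|g\|_{L^2(D)}+\sigma\big).$$
Averaging over the first batch proves the theorem. ∎

### B.2 Proof of Corollary 1 (Optimal Matérn Rate)

Given the query points, define Hilbert norms on $\mathcal H$ by
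$$\|g\|_{(t)}^2=\|g\|_{\mathcal H}^2+\lambda^{-2}\sum_{i\le t}g(x_i)^2.$$
We start with two standard facts about ridge regression.

**Lemma 1** *(Posterior Norm).* *For any query points and any noise values,*
$$\sigma_t(x)=\max_{\|g\|_{(t)}\le1}g(x),\tag{3}$$
$$\|f-\mu_t\|_{(t)}^2\le\|f\|_{\mathcal H}^2+\lambda^{-2}\sum_{i\le t}\epsilon_i^2.\tag{4}$$

**Proof.** For $v\in\mathbb R^t$, let $\alpha=(\mathbf K_t+\lambda^2\mathbf I)^{-1}v$ and $u_v=\sum_i\alpha_ik(x_i,\cdot)$. Then $u_v(x_i)+\lambda^2\alpha_i=v_i$, so
$$\langle u_v,g\rangle_{(t)}=\lambda^{-2}\sum_{i\le t}v_i\,g(x_i)\qquad\text{for all }g\in\mathcal H.\tag{5}$$
For $v=\mathbf k_t(x)$, this shows that $k(x,\cdot)-u_v$ represents evaluation at $x$ in the inner product $\langle\cdot,\cdot\rangle_{(t)}$. Its squared norm is thus its value at $x$, namely $\sigma_t^2(x)$. This proves (3).

For $v=\mathbf y_t$, we have $u_v=\mu_t$, and hence
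$$\langle f-\mu_t,g\rangle_{(t)}=\langle f,g\rangle_{\mathcal H}-\lambda^{-2}\sum_{i\le t}\epsilon_i\,g(x_i).$$
Taking $g=f-\mu_t$ and applying Cauchy–Schwarz gives (4). ∎

By (3), we have $1=\bar\sigma_0\ge\bar\sigma_1\ge\dots\ge\bar\sigma_n>0$. In the next two lemmas, the constants are independent of $n$, $\lambda$, and the points.

**Lemma 2** *(Variance Decay).* *For every $\lambda>0$, Algorithm 2 gives $\bar\sigma_n\lesssim n^{-\nu/d}+\lambda$.*

**Proof.** Let $m-1$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $r$. Since $\bar\sigma_n\le1$, we may assume $n\ge m$. Divide $D$ into $N^d$ equal cubes, where $N=\lfloor(n/m)^{1/d}\rfloor\asymp n^{1/d}$. Some cube receives $m$ queries $z_1,\dots,z_m$, listed in order of time. They need not be distinct.

By counting dimensions, there is a nonzero $a\in\mathbb R^m$ with $\sum_\ell a_\ell P(z_\ell)=0$ for all polynomials $P$ of degree less than $r$. Put $b=1+2/\gamma$. Choose $j$ to maximize $b^j|a_j|$, and rescale so that $a_j=1$. Then $|a_\ell|\le b^{j-\ell}$ for every $\ell$, so
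$$\sum_{\ell>j}|a_\ell|\le\frac\gamma2,\qquad\sum_{\ell}|a_\ell|\le mb^m.\tag{6}$$

Expand $e^{\mathrm i\xi\cdot x}$ about $x=z_1$. The terms of degree less than $r$ cancel, which gives
$$\Big|\sum_\ell a_\ell e^{\mathrm i\xi\cdot z_\ell}\Big|\lesssim\min\{1,|\xi/N|^r\}.$$
By Fourier inversion, Cauchy–Schwarz, and (2), every $g$ with $\|g\|_{\mathcal H}\le1$ satisfies
$$\Big|\sum_\ell a_\ell\,g(z_\ell)\Big|^2\lesssim\int_{\mathbb R^d}\frac{\min\{1,|\xi/N|^{2r}\}}{|\xi|^{2s}}\,d\xi\asymp N^{d-2s}=N^{-2\nu}.\tag{7}$$
The integral converges because $r\ge s>d/2$.

Let $t$ be the number of queries made before the query $z_j$. By (3) and the selection rule, there is a function $g$ with $\|g\|_{(t)}\le1$ and $g(z_j)\ge\gamma\bar\sigma_t$. For $\ell<j$, the definition of the norm gives $|g(z_\ell)|\le\lambda$. For $\ell>j$, (3) gives $|g(z_\ell)|\le\bar\sigma_t$. Hence (6) and (7) yield
$$\gamma\bar\sigma_t-\frac\gamma2\bar\sigma_t-mb^m\lambda\ \le\ \sum_\ell a_\ell\,g(z_\ell)\ \lesssim\ N^{-\nu}.$$
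Since $\bar\sigma_n\le\bar\sigma_t$, the lemma follows. ∎

**Lemma 3** *(From Pointwise to $L^2$ Bounds).* *For any $x_1,\dots,x_n\in D$, any $\lambda>0$, and any $g\in\mathcal H$,*
$$\|g\|_{L^2(D)}\lesssim\bar\sigma_n^{\,1+d/(2\nu)}\,\|g\|_{(n)}.$$

**Proof.** Let $0<h\le1/4$, and for $u\in\mathcal H$ write
$$[u]_h^2=\int_{\mathbb R^d}(h^{-1}+|\xi|)^{2s}\,|\mathcal Fu(\xi)|^2\,d\xi.$$

**Step 1: Average over a moving bump.** Fix $\phi\in C_c^\infty((-1,1)^d)$ with $\phi(0)=1$, and let $\phi_z(x)=\phi((x-z)/h)$. We have
$$\mathcal F(\phi_zu)(\xi)=(2\pi)^{-d/2}\int e^{-\mathrm iz\cdot\eta}\,h^d\,\mathcal F\phi(h\eta)\,\mathcal Fu(\xi-\eta)\,d\eta.$$
Using (2), Plancherel's identity in the variable $z$, and a change of variables, we obtain
$$\int_{\mathbb R^d}\|\phi_zu\|_{\mathcal H}^2\,dz\asymp h^d\iint\big(1+|\xi+\eta/h|\big)^{2s}\,|\mathcal Fu(\xi)|^2\,|\mathcal F\phi(\eta)|^2\,d\xi\,d\eta\lesssim h^d[u]_h^2.\tag{8}$$
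The last step uses $1+|\xi+\eta/h|\le(h^{-1}+|\xi|)(1+|\eta|)$ and the rapid decay of $\mathcal F\phi$. In particular, $\phi_zu\in\mathcal H$ for almost every $z$.

**Step 2: Remove the mass outside $D$.** The quantity $[g]_h$ involves the $L^2$ norm of $g$ on all of $\mathbb R^d$, so we modify $g$ before using (8). Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi P=P(0)$ for all polynomials $P$ of degree less than $r$. Such a function exists because the finitely many moment functionals are linearly independent on $C_c^\infty((0,1)^d)$. By Taylor's theorem and smoothness, $\Psi(\xi)=\int\psi(x)e^{-\mathrm i\xi\cdot x}\,dx$ satisfies
$$|1-\Psi(\xi)|\lesssim\min\{1,|\xi|^s\},\qquad|\Psi(\xi)|\lesssim(1+|\xi|)^{-s}.$$
Let $\psi_h=h^{-d}\psi(\cdot/h)$, and define
$$u=(g-\psi_h*g)+\psi_h*(g\mathbf 1_D).$$
The two terms have Fourier transforms $(1-\Psi(h\xi))\,\mathcal Fg$ and $\Psi(h\xi)\,\mathcal F(g\mathbf 1_D)$. The bounds on $\Psi$ therefore show that $u\in\mathcal H$ and
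$$[u]_h\lesssim\|g\|_{\mathcal H}+h^{-s}\|g\|_{L^2(D)}.\tag{9}$$
Moreover, $u=g$ on $[1/4,1]^d$. Indeed, for $x$ in that cube, both convolutions only use values on $x-(0,h)^d\subset D$.

**Step 3: Integrate the pointwise bound.** Let $z\in E=[1/2,1]^d$. Then $\phi_zu=\phi_zg$ on $D$, so applying (3) to $\phi_zu$ gives
$$g(z)^2\le\bar\sigma_n^2\Big(\|\phi_zu\|_{\mathcal H}^2+\lambda^{-2}\sum_{i\le n}\phi_z(x_i)^2g(x_i)^2\Big).$$
Integrate over $z\in E$, using (8), (9), and $\int\phi_z(x_i)^2\,dz=h^d\|\phi\|_{L^2}^2$. The same argument, with $\psi$ reflected, applies to each of the $2^d$ corner cubes of side $1/2$. Summing over them gives a constant $C=C(\nu,d,l)$ such that
$$\|g\|_{L^2(D)}^2\le C\bar\sigma_n^2h^d\,\|g\|_{(n)}^2+C\bar\sigma_n^2h^{-2\nu}\,\|g\|_{L^2(D)}^2\qquad(0<h\le1/4).$$

Take $h=(2C\bar\sigma_n^2)^{1/(2\nu)}$. If $h\le1/4$, the last term is half of the left side, and rearranging proves the lemma. Otherwise $\bar\sigma_n\gtrsim1$, and the lemma follows from the bound $\|g\|_{L^2(D)}\le\bar\sigma_n\|g\|_{(n)}$ given by (3). ∎

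**Completion of the proof.** Since $\lambda\asymp n^{-\nu/d}$, Lemma 2 gives $\bar\sigma_n^{\,1+d/(2\nu)}\lesssim\lambda n^{-1/2}$. Applying Lemma 3 to $f-\mu_n$ and using (4), we get
$$\mathbb E\|f-\mu_n\|_{L^2(D)}^2\lesssim\frac{\lambda^2}{n}\Big(B^2+\frac{n\sigma^2}{\lambda^2}\Big)\lesssim n^{-2\nu/d-1}+\sigma^2.$$
Jensen's inequality and Theorem 2 now give $\mathcal E^{\rm M}(T,\sigma)\lesssim T^{-\nu/d-1}+\sigma T^{-1/2}$. ∎

## Appendix C: The Convention for $\lambda$

This appendix justifies the convention in (1) and is not used in the proofs above.

**Proposition 1** *(Effect of Regularization).* *Let $0<\lambda\le1$ and $\sigma=0$. For any fixed first-batch points, Algorithm 1 with $\hat f=\mu_n$ has $\mathcal E^{\rm M}(T,0)\gtrsim\lambda/T$.*

Thus, adding $\Theta(T^{-\nu/d})\,\mathbf I$ to the kernel matrix would give an error of at least order $T^{-\nu/(2d)-1}$, which exceeds the rate in Corollary 1.

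**Proof.** Take $p\equiv1$, and define $h$ by $h^s=\delta\lambda/\sqrt n$. Here $\delta>0$ is a small constant, chosen in particular so that $rh\le1/2$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $D$, and let
$$f(x)=c\,h^s\chi(x)\cos(\pi\,e_1\cdot x/h).$$
By (2), $\|f\|_{\mathcal H}\le B$ for a constant $c>0$ independent of $h$. By (5), $\|\mu_n\|_{\mathcal H}\le|\mathbf y_n|/\lambda\le c\delta$.

Let $L$ be the $r$-th forward difference with step $he_1$, and let $D'=[0,1/2]\times[0,1]^{d-1}$. On $D'$ we have $Lf=(-2)^rf$, so $\|Lf\|_{L^1(D')}\gtrsim h^s$. The Fourier multiplier of $L$ is $O(|h\xi|^s)$, so
$$\|L\mu_n\|_{L^1(D')}\le\|L\mu_n\|_{L^2(\mathbb R^d)}\lesssim\delta h^s.$$
Since $L$ annihilates constants, for small enough $\delta$ the residual $g=f-\mu_n$ satisfies
$$2^r\Big\|g-\int_Dg\Big\|_{L^1(D)}\ge\|Lg\|_{L^1(D')}\gtrsim h^s.$$

The Marcinkiewicz–Zygmund inequality [6] states that independent, centered, integrable variables satisfy $\mathbb E|\sum_tZ_t|\ge c_0\,\mathbb E(\sum_tZ_t^2)^{1/2}$ for an absolute constant $c_0>0$. For $n$ variables, the right side is at least $c_0n^{-1/2}\sum_t\mathbb E|Z_t|$. Applying this to $Z_t=g(x_t)-\int_Dg$ in the second batch gives $\mathbb E|I-\hat I|\gtrsim n^{-1/2}h^s\asymp\lambda/T$. ∎
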